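\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{times}
\usepackage[hmargin=3.25cm,vmargin=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\Sp}{\mathcal{S}_p}

\title{A Midpoint Proof of Convexity for the Log-Shift Objective,\\
with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-shift method of Zhu and Barber fits several Gaussian graphical models
at once using a nonconvex penalty. Their main theorem gives a condition under
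which the penalized objective is nevertheless convex on a spectral norm ball.
As printed, the theorem is false: the threshold in the condition is too small
by a factor of two. We give a counterexample and prove the theorem with the best
possible constant. The proof compares the objective at the two ends of a segment
with its value at the midpoint, and handles both the likelihood and the penalty
by a difference of squares and the inequality $1+t\le e^t$. It uses no Hessians
and no auxiliary lemma, and it gives strict convexity even at the threshold.
We also find the exact threshold for every norm regularizer, and give a short
proof of the accompanying block separation theorem, likewise corrected.
\end{abstract}

\section{Introduction and background}

In a Gaussian graphical model, estimating the graph amounts to locating the
nonzero entries of a precision matrix. Consider $K$ such models on $p$ common
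variables, with sample sizes $n_k>0$ and sample covariance matrices $S^{(k)}$.
We write $\bO=(\Omega^{(1)},\dots,\Omega^{(K)})$ for a tuple of symmetric
$p\times p$ matrices and $\bO_{ij}\in\R^K$ for the vector of their $(i,j)$
entries, and use the same convention for other bold letters.

\paragraph{The log-shift objective}
Given a regularizer $f:\R^K\to[0,\infty)$ and parameters $\beta>0$ and
$\gamma\ge0$, \citet{zhu2014} estimate $\bO$ by minimizing
\begin{equation}\label{eqn:obj}
F(\bO)=\sum_{k}\frac{n_k}{2}\Big(\inner{S^{(k)}}{\Omega^{(k)}}
-\log\det\Omega^{(k)}\Big)
+\gamma\beta\sum_{i<j}\log\big(1+f(\bO_{ij})/\beta\big).
\end{equation}
For bounds $b_1,\dots,b_K>0$, the feasible set is
\[
\Sp(b)=\big\{\bO:\ 0\preceq\Omega^{(k)}\preceq b_kI\text{ for all }k\big\}.
\]
As usual, $F=+\infty$ when some $\Omega^{(k)}$ is singular, and strict convexity
refers to the set where $F$ is finite. Lipschitz constants are taken with
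respect to the Euclidean norm.

\paragraph{The convexity claim}
Theorem~1 of \cite{zhu2014} asserts that, for convex, nonnegative and
$L$-Lipschitz $f$, the objective $F$ is convex on $\Sp(b)$
whenever\footnote{All references to the statements and proofs of \cite{zhu2014}
are to the June 2014 arXiv version.}
\begin{equation}\label{eqn:printed}
\beta\ge\frac{\gamma L^2}{2}\cdot\max_k\frac{b_k^2}{n_k},
\end{equation}
and strictly convex when the inequality is strict. The global optimality
guarantees of that paper rest on this assertion.

\paragraph{Contributions}
The assertion cannot be proved as printed, because it fails already for a single
graph on two nodes. It becomes true when the factor $1/2$ is deleted from
\eqref{eqn:printed}, and no constant smaller than $1$ will do. Our main
contribution is a short elementary proof of this corrected theorem, for the
full class of regularizers in \cite{zhu2014}. The same proof yields strict
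convexity at the threshold, and a criterion that is necessary as well as
sufficient whenever $f$ is a norm.

\subsection{Outline}
Section~\ref{sec:method} gives the counterexample, describes the midpoint
argument, and compares it with earlier work. Section~\ref{sec:optim} states the
results on convexity, sharpness and block separation, and
Section~\ref{sec:discuss} notes what they mean for the method. The proofs are in
Appendix~\ref{app:proofs}.

\section{Methodology}\label{sec:method}

\subsection{A graph on two nodes}\label{sec:example}
Take $K=1$, $p=2$, $f(x)=|x|$, $L=1$, and
\[
n_1=24,\quad \gamma=1,\quad \beta=12,\quad b_1=22,\quad
S=\begin{pmatrix}1/20&-1/24\\-1/24&1/20\end{pmatrix},\quad
\Omega_t=\begin{pmatrix}20&t\\t&20\end{pmatrix}.
\]
Condition \eqref{eqn:printed} holds strictly, since $12>22^2/48$. The matrix
$\Omega_t$ has eigenvalues $20\pm t$, so it is feasible for $0\le t\le2$. Yet
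\begin{equation}\label{eqn:example}
F(\Omega_t)-F(\Omega_0)
=-t-12\log\Big(1-\frac{t^2}{400}\Big)+12\log\Big(1+\frac t{12}\Big)
=-\frac{7}{600}\,t^2+O(t^3)
\end{equation}
as $t\downarrow0$. Hence $F$ is not convex on $\Sp(b)$.

The factor is lost at one step of the proof in \cite{zhu2014}. From the lower
bound $b_k^{-2}$ on the Hessian of $-\log\det\Omega$, it is inferred that one
may subtract $\norm{\Omega}_F^2/b_k^2$ and retain convexity. The Hessian of
$\norm{\Omega}_F^2$ is twice the identity, so only half of this amount may be
subtracted.

\subsection{Midpoints and differences of squares}
Apart from a linear term, $F$ is a weighted sum of logarithms. Its second
difference
\[
F(\bM+\bH)+F(\bM-\bH)-2F(\bM)
\]
is therefore determined by ratios, each comparing a product of two endpoint
values with the square of a midpoint value. For the determinants and for the
penalty, respectively, the relevant products are
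\[
(1+\lambda)(1-\lambda)=1-\lambda^2
\qquad\text{and}\qquad
uv=\Big(\frac{u+v}2\Big)^2-\Big(\frac{u-v}2\Big)^2.
\]
In each case, one application of $1+t\le e^t$ bounds the logarithm of the ratio
by a quadratic form in $\bH$, with no remainder term. Adding the bounds proves
the theorem.

\subsection{Other related work}
The idea of letting the curvature of the likelihood absorb the concavity of the
penalty is taken from \citet{zhu2014}, who credit \citet{loh2015}. Their proof
adds and subtracts a quadratic and shows that each of the two resulting pieces
is convex. For the likelihood it computes the Hessian as a Kronecker product and
bounds its spectrum. For the penalty it uses a separate lemma, which combines a
second-order interpolation bound for the logarithm with a quadratic identity at
a general convex combination. With the factor of two repaired, that route also
reaches the constant in Theorem~\ref{thm:convex}. The proof here replaces the
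decomposition, the Hessian calculation and the lemma by the one-line
inequalities \eqref{eqn:det} and \eqref{eqn:edge}.

Convexity on a spectral norm ball is obtained for other penalties by
\citet{loh2017}, and by \citet{gan2019}, who also add and subtract a quadratic.
\citet{tugnait2025} gives local convexity conditions for sparse-group log-sum
penalties, and \citet{chen2014} treat nonconvex group penalties with a quadratic
loss.

Our tools are classical. The midpoint test for convexity is due to
\citet{jensen1906}. Passing to the eigenvalues of $M^{-1/2}HM^{-1/2}$ is the
textbook way to restrict $\log\det$ to a line \cite[Section~3.1.5]{boyd2004}.

\section{Convexity and optimization}\label{sec:optim}

\subsection{Convexity}
The sample sizes and spectral bounds enter only through the quadratic form
\[
Q(h)=\sum_{k=1}^K\frac{n_k}{b_k^2}\,h_k^2,\qquad h\in\R^K.
\]

\begin{theorem}\label{thm:convex}
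Let $f$ be convex and nonnegative. Suppose that $f$ is $L$-Lipschitz and
\begin{equation}\label{eqn:correct}
\beta\ge\gamma L^2\cdot\max_k\frac{b_k^2}{n_k},
\end{equation}
or, more generally, that
\begin{equation}\label{eqn:weighted}
\gamma\big(f(x)-f(y)\big)^2\le\beta\,Q(x-y)\quad\text{for all }x,y\in\R^K.
\end{equation}
Then $F$ is convex, and indeed strictly convex, on $\Sp(b)$.
\end{theorem}

The first hypothesis implies the second because \eqref{eqn:correct} says that
$\gamma L^2\le\beta n_k/b_k^2$ for every $k$. Applying the theorem with
$b/\sqrt2$ in place of $b$ shows that the printed condition \eqref{eqn:printed}
does give strict convexity on the smaller set $\Sp(b/\sqrt2)$.

\subsection{Sharpness}
For norms, which include the sparse group Lasso regularizers used in
\cite{zhu2014}, Theorem~\ref{thm:convex} covers every case in which $F$ is
convex.

\begin{proposition}\label{prop:sharp}
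Let $p\ge2$ and let $f$ be a norm. Then $F$ is convex on $\Sp(b)$ if and only if
\[
\beta\ge\beta_*:=\gamma\max_{h\ne0}\frac{f(h)^2}{Q(h)}.
\]
\end{proposition}

For $f=L\norm{\cdot}_2$, the threshold $\beta_*$ equals the right-hand side of
\eqref{eqn:correct}. Thus \eqref{eqn:correct} is the best possible condition in
terms of $L$, for every choice of $p\ge2$, $K$, $b$, sample sizes and data. For
$f=\norm{\cdot}_1$, the Cauchy--Schwarz inequality gives
$\beta_*=\gamma\sum_kb_k^2/n_k$.

\subsection{Separation into connected components}
Screening rules that split the graphical Lasso into independent blocks were
found by \citet{witten2011} and \citet{mazumder2012}, and were carried over to
several graphs by \citet{danaher2014}. Theorem~2 of \cite{zhu2014} is the
log-shift analogue, and the following is its corrected form. For a partition of
$\{1,\dots,p\}$, write $i\not\sim j$ when $i$ and $j$ lie in different blocks.
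Set
\[
N=\diag(n_1,\dots,n_K),\qquad \gamma_0=\frac{\gamma}{1+f(\zeros)/\beta}.
\]

\begin{theorem}\label{thm:block}
Under the hypotheses of Theorem~\ref{thm:convex}, $F$ has a unique minimizer
$\widehat\bO$ on $\Sp(b)$. If
\begin{equation}\label{eqn:screen}
-N\bS_{ij}\in\gamma_0\,\partial f(\zeros)\quad\text{whenever }i\not\sim j,
\end{equation}
then $\widehat\bO_{ij}=\zeros$ whenever $i\not\sim j$.
\end{theorem}

The statement in \cite{zhu2014} assumes \eqref{eqn:printed} and has $\gamma$ in
place of $\gamma_0$. The latter difference vanishes when $f(\zeros)=0$, but in
general both changes are needed. The example of Section~\ref{sec:example}
satisfies the screening condition for the partition $\{1\},\{2\}$, as
$-n_1S_{12}/\gamma=1\in\partial f(0)$. Its best diagonal matrix is
$\Omega_0=20I$, which by \eqref{eqn:example} is not a minimizer. So
\eqref{eqn:printed} does not suffice. If we instead take $f(x)=1+|x|$ and any
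$\beta$, however large, then $F(\Omega_t)$ has right derivative
$-1+\beta/(\beta+1)<0$ at $t=0$. So $\gamma_0$ cannot be replaced by $\gamma$.

Our proof uses the same first-order cancellation as that of \cite{zhu2014}, but
applies it along a single segment, which removes the need for Taylor remainders.

\section{Discussion}\label{sec:discuss}
The qualitative conclusion of Zhu and Barber stands: for fixed $\gamma$, $L$ and
$b$, the objective remains convex for $\beta$ as small as a constant multiple of
$1/\min_kn_k$. To rely on convexity, or on screening, one should check
\eqref{eqn:correct} or \eqref{eqn:weighted} in place of \eqref{eqn:printed}.
When the ratios $b_k^2/n_k$ are very unequal, \eqref{eqn:weighted} can be much
less restrictive than \eqref{eqn:correct}; for the $\ell_1$ norm, the gain
approaches a factor of $K$.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
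The convexity inequality is trivial if $F=+\infty$ at an endpoint. So let
$\bM\pm\bH$ be two distinct tuples of positive definite matrices in $\Sp(b)$.

Fix $k$ and write $M=M^{(k)}$, $H=H^{(k)}$ and $A=M^{-1/2}HM^{-1/2}$. Since
$I\pm A\succ0$, the eigenvalues $\lambda_r$ of $A$ lie in $(-1,1)$, and
\begin{equation}\label{eqn:det}
\frac{\det(M+H)\det(M-H)}{(\det M)^2}=\prod_r(1-\lambda_r^2)
\le e^{-\norm{A}_F^2}\le e^{-\norm{H}_F^2/b_k^2}.
\end{equation}
The first inequality is strict if $H\ne0$. The second holds because, in an
orthonormal eigenbasis of $M$ with eigenvalues $m_r$, we obtain $A$ from $H$ by
dividing entry $(r,s)$ by $\sqrt{m_rm_s}\le b_k$.

Next fix $i<j$. Let $u,v,w\ge1$ be the values of $1+f/\beta$ at
$\bM_{ij}+\bH_{ij}$, $\bM_{ij}-\bH_{ij}$ and $\bM_{ij}$, and let $d=(u-v)/2$.
By \eqref{eqn:weighted} we have $\gamma\beta d^2\le Q(\bH_{ij})$, and by
convexity of $f$,
\begin{equation}\label{eqn:edge}
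w^2\le\Big(\frac{u+v}{2}\Big)^2=uv+d^2\le uv(1+d^2)\le uv\,e^{d^2}.
\end{equation}

Take logarithms in \eqref{eqn:det} and \eqref{eqn:edge}, and sum with weights
$n_k/2$ and $\gamma\beta$. The linear part of $F$ cancels and some $H^{(k)}$ is
nonzero, so
\[
F(\bM+\bH)+F(\bM-\bH)-2F(\bM)
>\sum_k\frac{n_k}{2b_k^2}\norm{H^{(k)}}_F^2-\sum_{i<j}Q(\bH_{ij})
=\frac12\sum_iQ(\bH_{ii})\ge0.
\]
This strict midpoint inequality gives strict convexity. Indeed, on a segment
where $F$ is finite, $F$ minus its chord is continuous, vanishes at both ends,
and cannot attain its maximum at an interior point. It is therefore negative in
the interior.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
If $\beta\ge\beta_*$, then $|f(x)-f(y)|\le f(x-y)$ gives \eqref{eqn:weighted},
and Theorem~\ref{thm:convex} applies.

Conversely, suppose that $F$ is convex, and fix $h\in\R^K$ and $a\in(0,1)$. The
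matrices $\Omega_t^{(k)}=ab_kI+th_k(e_1e_2^\top+e_2e_1^\top)$ are feasible for
small $t\ge0$. Up to an affine function of $t$, the value $F(\bO_t)$ equals
\[
-\sum_k\frac{n_k}2\log\Big(1-\frac{t^2h_k^2}{a^2b_k^2}\Big)
+\gamma\beta\log\Big(1+\frac{tf(h)}\beta\Big).
\]
The second derivative at $t=0^+$ is $Q(h)/a^2-\gamma f(h)^2/\beta$, and it must
be nonnegative. Letting $a\uparrow1$ gives $\gamma f(h)^2\le\beta Q(h)$ for
every $h$, that is, $\beta\ge\beta_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
On the compact set $\Sp(b)$, the function $F$ is lower semicontinuous and
somewhere finite. It therefore has a minimizer $\widehat\bO$, which consists of
positive definite matrices and is unique by Theorem~\ref{thm:convex}.

Write $\widehat\bO=\bD+\bE$, where $\bD$ is the block-diagonal part. The blocks
of $D^{(k)}$ are principal submatrices of $\widehat\Omega^{(k)}$, so
$0\prec D^{(k)}\preceq b_kI$. Hence $\varphi(t)=F(\bD+t\bE)$ is finite and
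convex on $[0,1]$. The derivative of $\log\det(D^{(k)}+tE^{(k)})$ at $t=0$ is
$\inner{(D^{(k)})^{-1}}{E^{(k)}}$, which vanishes because $(D^{(k)})^{-1}$ is
block diagonal. With $f'(\zeros;\cdot)$ denoting the one-sided directional
derivative, this leaves
\[
\varphi'(0^+)=\sum_{i<j,\ i\not\sim j}
\Big[\inner{N\bS_{ij}}{\bE_{ij}}+\gamma_0f'(\zeros;\bE_{ij})\Big].
\]
Each term is nonnegative by \eqref{eqn:screen}, since
$f'(\zeros;x)\ge\inner{g}{x}$ for all $g\in\partial f(\zeros)$. By convexity,
$F(\bD)=\varphi(0)\le\varphi(1)=F(\widehat\bO)$, and uniqueness gives
$\widehat\bO=\bD$.
\end{proof}

\end{document}
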